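\documentclass[11pt]{amsart}
\usepackage{amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\newcommand{\E}[1]{\mathbb{E}\left(#1\right)}
\newcommand{\pk}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Q}{Q_{\delta,X}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{remark}[theo]{Remark}

\begin{document}

\title[Reflected Gaussian processes on a grid]{Extremes of reflected Gaussian processes on a grid: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:} Let $X$ be a continuous centered Gaussian process with stationary increments. Assume that its variance function $\sigma^2$ is $C^2$ on $(0,\infty)$, is regularly varying at infinity with index in $(0,2)$, and has ultimately monotone first and second derivatives. Let $\Q$ be the stationary storage process fed by $X$ on a grid of fixed mesh $\delta>0$. D\c{e}bicki and Jasnovidov found the exact tail asymptotics of the supremum of $\Q$ over a fixed interval and, when $\varphi=\lim_{u\to\infty}\sigma^2(u)/u>0$, of its infimum. We give a short self-contained proof of these results. A single decomposition, according to the last block containing an exceedance, serves for $\varphi=0$, $\varphi\in(0,\infty)$ and $\varphi=\infty$, and the supremum follows from the infimum by inclusion--exclusion. No double sum and no continuous-time asymptotics are used. The proof also covers in full the case of index $1$ with $\varphi=0$, which was known only under an additional growth condition.

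\section{Introduction}

Let $X(t)$, $t\ge0$, be a centered Gaussian process with stationary increments, continuous paths, $X(0)=0$ and variance function $\sigma^2$. A fluid queue with input $X$ and service rate $c>0$ has the stationary content
\[
Q_X(t)=\sup_{s\ge t}\big(X(s)-X(t)-c(s-t)\big).
\]
The tail of $Q_X(0)$ was determined in \cite{HP,Dieker}. For the supremum and the infimum of $Q_X$ over an interval see \cite{Piterbarg,DK,DL}.

Our subject is the same model on the grid $G_\delta=\{0,\delta,2\delta,\dots\}$, $\delta>0$:
\[
\Q(t)=\sup_{s\in G_\delta,\ s\ge t}\big(X(s)-X(t)-c(s-t)\big),\qquad t\in G_\delta .
\]
For fractional Brownian input the tail of $\Q(0)$ was studied in \cite{KP}. D\c{e}bicki and Jasnovidov \cite{DJ} treated inputs with regularly varying variance. They obtained exact asymptotics, as $u\to\infty$, for $\pk{\Q(0)>u}$ and for
\[
\psi^{\sup}_{T,\delta}(u)=\pk{\sup_{t\in[0,T]_\delta}\Q(t)>u},\qquad
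\psi^{\inf}_{T,\delta}(u)=\pk{\inf_{t\in[0,T]_\delta}\Q(t)>u},
\]
where $[x,y]_\delta=[x,y]\cap\delta\mathbb Z$. The answer depends on whether $\varphi=\lim_{u\to\infty}\sigma^2(u)/u$ is zero, finite and positive, or infinite; for $\psi^{\inf}_{T,\delta}$ they require $\varphi>0$.

The proof in \cite{DJ}, the only one we know of, applies the double-sum method regime by regime, first to a process and then to a two-parameter field. It takes from \cite{DL} the variance and correlation expansions, a uniform Pickands lemma, the bound on the double sum and an upper bound in continuous time. It also needs the convergence of discrete Pickands constants to the continuous one. A current account of the method is \cite{DHR}.

The proof below uses none of these results. We compute a single quantity, $\pk{\min_F\Q>u}$ for a finite set $F\ni0$. Up to a negligible error, this is the probability that $Y(s)=X(s)-cs$ exceeds the random level $u+\max_FY\ge u$ in a certain window. We split this event according to the \emph{last} block of the window in which it happens. The pieces are disjoint, so no double sum arises. Each piece is evaluated by conditioning on one Gaussian variable, and the supremum is then obtained by inclusion--exclusion. Only textbook facts on regular variation, Gaussian processes and weak convergence are quoted.

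The devices involved have earlier sources. Counting clusters by their last exceedance goes back to O'Brien \cite{OB} for stationary sequences. Albin \cite{Albin} and Albin and Choi \cite{AC} used it for stationary processes, and these papers are the closest to ours in method. Conditioning on one point is Pickands' argument \cite{Pickands}. The change of measure in Lemma \ref{l.const} is the one used by Dieker and Yakir \cite{DY}, and the discrete case of formula \eqref{kappa} is due to D\c{e}bicki and Hashorva \cite[Theorem 2.1]{DH}. Localization by a union bound over the grid is as in \cite{DJ}. What we add is the reduction to one random level, together with a regression estimate (Lemma \ref{l.cond}) that holds on the whole window and in all three regimes.

{\it Outline of the paper.} Section \ref{s.not} fixes the notation and states the result for $\Q(0)$. The theorems on the supremum and the infimum are in Section \ref{s.main}, followed by two examples in Section \ref{s.ex}. Section \ref{s.proofs} gives the proofs, with four elementary lemmas verified in the Appendix.

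\section{Notation and preliminary results}\label{s.not}

Throughout, $X$ is as in the Introduction, $c,\delta>0$ are fixed, and we impose the following condition from \cite{DJ}.

\medskip\noindent
{\bf A}: $\sigma^2\in C^2(0,\infty)$ varies regularly at infinity with index $2\alpha$, where $0<\alpha<1$, and both $(\sigma^2)'$ and $(\sigma^2)''$ are ultimately monotone.
\medskip

Since $(\sigma^2)'$ is ultimately monotone, the limit $\varphi\in[0,\infty]$ exists. If $\varphi\in(0,\infty)$, then $\alpha=1/2$. In \cite{DJ} there is a second condition, {\bf B}, which requires $\varphi>0$ whenever $\alpha=1/2$. We do not need it.

For a continuous centered Gaussian process $\xi$ with stationary increments and $\xi(0)=0$, and a nonempty compact set $M\subset[0,\infty)$, put $W_\xi(t)=\sqrt2\,\xi(t)-\var\xi(t)$ and
\[
\cH_\xi(M)=\E{\sup_{t\in M}e^{W_\xi(t)}},\qquad \cG_\xi(M)=\E{\inf_{t\in M}e^{W_\xi(t)}}.
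\]
Both are positive. They are finite because the supremum of a continuous Gaussian process on a compact set has all exponential moments. The Pickands constants are
\[
\cH^\delta_\xi=\lim_{S\to\infty}\frac{\cH_\xi([0,S]_\delta)}S,\qquad
\cH_\xi=\lim_{S\to\infty}\frac{\cH_\xi([0,S])}S .
\]
Lemma \ref{l.const} shows that the two such constants we need exist in $(0,\infty)$.

Let $\Psi$ be the standard normal survival function and let $B_\alpha$ be fractional Brownian motion with variance $t^{2\alpha}$. Set
\[
t_*=\frac{\alpha}{c(1-\alpha)},\qquad A=\frac1{(1-\alpha)t_*^\alpha},\qquad B=\frac{\alpha}{t_*^{\alpha+2}},\qquad
m(u)=\inf_{t>0}\frac{u(1+ct)}{\sigma(ut)} .
\]
For $\varphi\in(0,\infty)$ let $\eta=\frac{c\sqrt2}{\varphi}X$ and $\Delta(u)=1$. For $\varphi=\infty$ let
\[
\Delta(u)=\overleftarrow\sigma\left(\frac{\sqrt2\,\sigma^2(ut_*)}{u(1+ct_*)}\right),\qquad
\overleftarrow\sigma(x)=\inf\{y\ge0:\sigma(y)>x\}.
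\]
In both cases put
\[
f(u)=\sqrt{\frac{2\pi A}B}\,\frac{u}{m(u)\Delta(u)} .
\]

\begin{theo}\label{TH1}
If $X$ satisfies {\bf A}, then, as $u\to\infty$,
\[
\pk{\Q(0)>u}\sim\Psi(m(u))\times
\begin{cases}
\frac{\sqrt{2\pi\alpha}\,u}{\delta c(1-\alpha)^{3/2}m(u)},&\varphi=0,\\
\cH^\delta_\eta f(u),&\varphi\in(0,\infty),\\
\cH_{B_\alpha}f(u),&\varphi=\infty.
\end{cases}
\]
\end{theo}

\section{Main results}\label{s.main}

\begin{theo}\label{THsup}
If $X$ satisfies {\bf A} and $T>0$ is fixed, then, as $u\to\infty$,
\[
\psi^{\sup}_{T,\delta}(u)\sim\Psi(m(u))\times
\begin{cases}
\left(1+\lfloor T/\delta\rfloor\right)\frac{\sqrt{2\pi\alpha}\,u}{\delta c(1-\alpha)^{3/2}m(u)},&\varphi=0,\\
\cH_\eta([0,T]_\delta)\,\cH^\delta_\eta f(u),&\varphi\in(0,\infty),\\
\cH_{B_\alpha}f(u),&\varphi=\infty.
\end{cases}
\]
\end{theo}

\begin{theo}\label{THinf}
If $X$ satisfies {\bf A}, $\varphi>0$ and $T>0$ is fixed, then, as $u\to\infty$,
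\[
\psi^{\inf}_{T,\delta}(u)\sim f(u)\Psi(m(u))\times
\begin{cases}
\cG_\eta([0,T]_\delta)\,\cH^\delta_\eta,&\varphi\in(0,\infty),\\
\cH_{B_\alpha},&\varphi=\infty.
\end{cases}
\]
If instead $\varphi=0$ and $T\ge\delta$, then $\psi^{\inf}_{T,\delta}(u)=o\big(\pk{\Q(0)>u}\big)$.
\end{theo}

\begin{remark}\label{rem}
With condition {\bf B} added, the three asymptotic formulas above are Theorems 2.1, 3.1 and 3.3 of \cite{DJ}. For $\alpha=1/2$ and $\varphi=0$, the first two were obtained in \cite[Remark 3.2]{DJ} only when $\sigma(u)$ is eventually below a specified multiple of $\sqrt u/\ln^{1/4}u$. Under a similar restriction, \cite[Proposition 3.4]{DJ} gives a rate in the last assertion of Theorem \ref{THinf}. We do not consider that rate here.
\end{remark}

\section{Examples}\label{s.ex}

\subsection{Fractional Brownian motion}
For $X=B_H$, condition {\bf A} holds with $\alpha=H$, and $m(u)=c^Hu^{1-H}/(H^H(1-H)^{1-H})$. The three regimes are $H<1/2$, $H=1/2$ and $H>1/2$. For $H=1/2$ we have $\eta=c\sqrt2\,B_{1/2}$ and $f(u)\Psi(m(u))\sim e^{-2cu}/(2c^2)$.

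\subsection{A barely sublinear variance}
For $\beta>0$ let
\[
\sigma^2(t)=\int_{1/2}^1t^p(1-p)^{\beta-1}\,dp\sim\Gamma(\beta)\frac{t}{\ln^\beta t},\qquad t\to\infty .
\]
This is a mixture of fractional Brownian variances and is $O(\sqrt t)$ at zero. It is therefore the variance of a continuous Gaussian process with stationary increments. Its first derivative decreases and its second derivative increases, so {\bf A} holds with $\alpha=1/2$ and $\varphi=0$. Since $m^2(u)\sim4cu^2/\sigma^2(u)$ by Lemma \ref{l.point}, Theorem \ref{THsup} gives
\[
\psi^{\sup}_{T,\delta}(u)\sim\left(1+\lfloor T/\delta\rfloor\right)\frac{\Gamma(\beta)}{2c^2\delta\ln^\beta u}\,e^{-m^2(u)/2}.
\]
For $\beta<1/2$ this process satisfies neither {\bf B} nor the restriction in Remark \ref{rem}.

\section{Proofs}\label{s.proofs}

Write $v=\sigma^2$ and $m=m(u)$. The level $u$ is always large. The letter $\mC$ stands for positive constants, not necessarily equal, which do not depend on $u$ or on the running variables.

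Note that $\sigma>0$ on $(0,\infty)$, because $\sigma(h)=0$ would make $\sigma$ periodic. We use two consequences of {\bf A}. The first is Potter's bound \cite[Theorem 1.5.6]{BGT}: for each $\ve>0$ there is $\mC$ such that
\begin{equation}\label{potter}
\mC^{-1}(y/x)^{\alpha-\ve}\le\sigma(y)/\sigma(x)\le\mC(y/x)^{\alpha+\ve},\qquad\delta\le x\le y .
\end{equation}
In particular $\sigma(u)=u^{\alpha+o(1)}$. The second is that
\begin{equation}\label{uct}
v(ut)/v(u)\to t^{2\alpha}\quad\text{uniformly for bounded $t\ge0$, and in $C^2_{\rm loc}(0,\infty)$.}
\end{equation}
The uniform convergence is \cite[Theorem 1.5.2]{BGT}. For the derivatives, note that $v$ and $v'$ are ultimately convex or concave, and use the following fact twice. If differentiable convex functions converge to a differentiable limit on an open interval, then their derivatives converge locally uniformly \cite[Theorem 25.7]{Rock}.

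Put
\[
Y(s)=X(s)-cs,\qquad\mu(s)=\frac{u+cs}{\sigma(s)},\qquad\theta(s)=\frac{u+cs}{v(s)},\qquad w=\sigma(u)\ln u .
\]
Then $\pk{Y(s)>u}=\Psi(\mu(s))$, $m=\inf\mu$ and $w=o(u)$. The first lemma concerns these one-point probabilities.

\begin{lem}\label{l.point}
The function $\mu$ attains its minimum at a point $s_u\sim ut_*$, and $m\sim Au/\sigma(u)$. Uniformly for $|s-s_u|\le w$,
\begin{equation}\label{quad}
\mu^2(s)-m^2=(1+o(1))\frac BA\Big(\frac{m(s-s_u)}u\Big)^2 .
\end{equation}
Moreover,
\begin{equation}\label{outside}
\sum_{s\in G_\delta,\ |s-s_u|>w/2}\pk{Y(s)>u}=o(\Psi(m)).
\end{equation}
\end{lem}

We use blocks of length
\[
\ell=\delta\quad\text{if }\varphi<\infty,\qquad\ell=\delta\lceil\Delta(u)/\delta\rceil\quad\text{if }\varphi=\infty .
\]
Uniformly for $|s-s_u|\le w$ we have $\theta=\theta(s)\sim u(1+ct_*)/v(ut_*)$. Hence
\begin{equation}\label{regimes}
\begin{cases}
\theta\to\infty,&\varphi=0,\\
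\theta\to2c/\varphi,&\varphi\in(0,\infty),\\
\theta\to0,\quad\ell\sim\Delta(u)\to\infty,\quad\theta\sigma(\ell)\to\sqrt2,&\varphi=\infty.
\end{cases}
\end{equation}
Also, by \eqref{potter},
\begin{equation}\label{scale}
\inf_{t\ge\sigma(u)/\ln^2u}\theta\sigma(t)\ge u^{1-2\alpha+\alpha^2+o(1)}=u^{(1-\alpha)^2+o(1)} .
\end{equation}
Comparing \eqref{scale} with the last line of \eqref{regimes} gives $\ell=o(\sigma(u))$ for $\varphi=\infty$. For $\varphi<\infty$ this is trivially true.

The second lemma describes $Y$ after time $s$, and after time $0$, when $Y(s)$ is close to $u$.

\begin{lem}\label{l.cond}
Let $|s-s_u|\le w$, $\theta=\theta(s)$, $N=X(s)/\sigma(s)$ and $z\in\R$. The conditional law of $Y$ given $Y(s)=u+z/\theta$ is the law of a process $Y^z$ such that, for $0\le t\le3w$,
\begin{align*}
V(t)&:=\theta\big(Y^z(s+t)-u\big)-z=\theta\big(X(s+t)-X(s)\big)-\tfrac12\theta^2v(t)+R(t),\\
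U(t)&:=-\theta Y^z(t)=-\theta X(t)-\tfrac12\theta^2v(t)+R(-t).
\end{align*}
Here $R(0)=0$ and, with numbers $\ve_u\to0$ that do not depend on $s,t,z$,
\begin{equation}\label{rem.bound}
|R(\pm t)|\le\ve_u(1+|N|+|z|)\big(1+\theta^2v(t)\big).
\end{equation}
\end{lem}

The remaining two lemmas do not involve $u$.

\begin{lem}\label{l.max}
For $S\ge\delta$ and $x\ge0$,
\[
\pk{\max_{t\in[0,S]_\delta}|X(t)|>x\sigma(S)}\le\mC e^{-x^2/\mC},\qquad
\E{\sup_{t\in G_\delta,\ t\ge S}\frac{|X(t)|}{v(t)}}\le\frac{\mC}{\sigma(S)} .
\]
\end{lem}

\begin{lem}\label{l.const}
If $\varphi\in(0,\infty)$, then $\cG_\eta(F+k)=\cG_\eta(F)$ for nonempty finite $F\subset G_\delta$ and $k\in G_\delta$. The constants $\cH^\delta_\eta$ (for such $\varphi$) and $\cH_{B_\alpha}$ exist in $(0,\infty)$, and
\begin{equation}\label{kappa}
\delta\cH^\delta_\eta=\mathbb E\Big(1-\sup_{t\in G_\delta\setminus\{0\}}e^{W_\eta(t)}\Big)_+,\qquad
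\cH_{B_\alpha}=\mathbb E\Big(\sup_{[0,1]}e^{W_{B_\alpha}}-\sup_{[1,\infty)}e^{W_{B_\alpha}}\Big)_+ .
\end{equation}
\end{lem}

All three theorems come from the next statement.

\begin{prop}\label{p.min}
For every nonempty finite $F\subset G_\delta$,
\[
\pk{\min_{t\in F}\Q(t)>u}=\big(\kappa\,p(F)+o(1)\big)\sqrt{\frac{2\pi A}B}\,\frac u{m\ell}\,\Psi(m),
\]
where
\[
\big(\kappa,\,p(F)\big)=
\begin{cases}
\big(1,\ \mathbf 1_{\{|F|=1\}}\big),&\varphi=0,\\
\big(\delta\cH^\delta_\eta,\ \cG_\eta(F)\big),&\varphi\in(0,\infty),\\
\big(\cH_{B_\alpha},\ 1\big),&\varphi=\infty.
\end{cases}
\]
\end{prop}

\subsection{Proof of Proposition \ref{p.min}}
The process $\Q$ is stationary and $p$ is invariant under shifts, so we may assume that $0\in F$. Then $\max_FY\ge0$.

\medskip\noindent\emph{Step 1: the last block.}
Let $\cS=\{s\in\ell\mathbb Z:|s-s_u|\le w\}$, $J_s=[s,s+\ell)\cap G_\delta$ and $I=\bigcup_{s\in\cS}J_s$. The set $I$ lies to the right of $F$, has diameter at most $3w$, and contains all grid points within $w/2$ of $s_u$.

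If $\max_IY>u+\max_FY$, then $\min_F\Q>u$. Conversely, suppose that $\min_F\Q>u$. Using this at the point of $F$ where $Y$ is largest, we find a grid point $y$ with $Y(y)>u+\max_FY\ge u$. By \eqref{outside}, the probability that such a point exists outside $I$ is $o(\Psi(m))$.

Now $\{\max_IY>u+\max_FY\}$ is the disjoint union of the events
\[
E_s=\Big\{\max_{J_s}Y>u+\max_FY\ge\max_{I\cap[s+\ell,\infty)}Y\Big\},\qquad s\in\cS,
\]
where $\max\emptyset=-\infty$. Thus
\begin{equation}\label{last}
\pk{\min_F\Q>u}=\sum_{s\in\cS}\pk{E_s}+o(\Psi(m)).
\end{equation}

\medskip\noindent\emph{Step 2: conditioning.}
Fix $s\in\cS$ and write $\mu=\mu(s)$. In the notation of Lemma \ref{l.cond} put
\[
a_u=\max_{t:\ s+t\in J_s}V(t),\qquad b_u=\max_{t\ge\ell:\ s+t\in I}V(t),\qquad\gamma_u=\min_{t\in F}U(t)\le0 .
\]
The condition $Y(s)=u+z/\theta$ means $N=\mu+z/\mu$. Therefore
\begin{equation}\label{cond}
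\pk{E_s}=\frac{e^{-\mu^2/2}}{\sqrt{2\pi}\,\mu}\,K_u(s),
\end{equation}
where
\[
K_u(s)=\int_\R e^{-z-z^2/(2\mu^2)}\,\pk{z+a_u+\gamma_u>0\ge z+b_u+\gamma_u}dz .
\]
We claim that the integrand has an integrable majorant that does not depend on $u$ or $s$. For $z\ge0$ take $e^{-z}$. For $z<0$ the probability is at most $\pk{a_u>|z|}$. If $\varphi<\infty$, this is zero because $a_u=V(0)=0$. If $\varphi=\infty$, then $\theta^2v\le\mC$ on $[0,\ell]$, so \eqref{rem.bound} gives
\[
a_u\le\theta\max_{t\in[0,\ell]_\delta}|X(s+t)-X(s)|+\tfrac12(1+|N|+|z|).
\]
By Lemma \ref{l.max}, $\pk{a_u>|z|}\le\mC e^{-z^2/\mC}$. This proves the claim. In particular, $K_u(s)\le\mC$ on $\cS$.

\medskip\noindent\emph{Step 3: the limit of $K_u$.}
Fix $z$, and let $s=s(u)\in\cS$ satisfy $|s-s_u|\le w/2$. We show that $(a_u,b_u,\gamma_u)$ converges in distribution, in $[-\infty,\infty)^3$, to the following triple. Here $W'_\eta$ is an independent copy of $W_\eta$.
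\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|ccc}
&a&b&\gamma\\\hline
\varphi=0&0&-\infty&\ln\mathbf 1_{\{F=\{0\}\}}\\
\varphi\in(0,\infty)&0&\sup_{G_\delta\setminus\{0\}}W_\eta&\min_FW'_\eta\\
\varphi=\infty&\sup_{[0,1]}W_{B_\alpha}&\sup_{[1,\infty)}W_{B_\alpha}&0
\end{array}
\]

Let $L\ge1$ be an integer. By Lemma \ref{l.max} and Markov's inequality, outside an event of probability at most $\mC/(\theta\sigma(L\ell))$ we have $|X(s+t)-X(s)|\le\theta v(t)/8$ at all grid points $t\ge L\ell$. Also $\ve_u(1+|N|+|z|)\le1/8$ with probability tending to one. When both hold, $V(t)\le1-\theta^2v(t)/4$ for $t\ge L\ell$ with $s+t\in I$. So by \eqref{potter},
\begin{equation}\label{far}
\pk{\max_{t\ge L\ell:\ s+t\in I}V(t)>1-\frac{\theta^2v(L\ell)}{\mC}}\le\frac{\mC}{\theta\sigma(L\ell)}+o(1),
\end{equation}
with $\mC$ independent of $L$.

If $\varphi=0$, then $\theta\to\infty$, and \eqref{far} with $L=1$ gives $b_u\to-\infty$ in probability. For $t\in F\setminus\{0\}$ we have $U(t)/\theta^2\to-v(t)/2<0$ in probability. This proves the first row.

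If $\varphi>0$, then $\theta\sigma(\ell)$ has a finite positive limit, so $\theta\sigma(L\ell)\ge L^{\alpha/2}/\mC$. By \eqref{far}, discarding the points $t>L\ell$ changes $e^{b_u}$ by an amount that tends to zero in probability as $u\to\infty$ and then $L\to\infty$. It therefore suffices (see \cite[Theorem 3.2]{Bill}) to find the joint limit of $U$ on $F$ and $V$ on $[0,L\ell]_\delta$ for fixed $L$. Note that $[s,s+L\ell]_\delta\subset I$. On these sets $\theta^2v$ is bounded, so the remainder $R$ tends to zero uniformly in probability.

For $\varphi\in(0,\infty)$ these are fixed finite sets. By \eqref{regimes}, each of $U$ and $V$ converges in distribution to $W_\eta$. The Gaussian limits are independent, because $v'(y)\to\varphi$ as $y\to\infty$ and hence
\[
2\cov\big(X(t'),X(s+t)-X(s)\big)=[v(s+t)-v(s+t-t')]-[v(s)-v(s-t')]\to0 .
\]
This proves the second row.

For $\varphi=\infty$ we have $\theta\to0$, so $\gamma_u\to0$ in probability. Let $Z_u(x)=(X(s+\ell x)-X(s))/\sigma(\ell)$ for $\ell x\in G_\delta$, and interpolate linearly. By \eqref{uct}, the covariance of $Z_u$ converges to that of $B_\alpha$. By \eqref{potter}, $\var(Z_u(x)-Z_u(y))\le\mC_L|x-y|^\alpha$ for nodes $x,y\in[0,L]$, and hence for all $x,y\in[0,L]$ with a larger constant. Since $Z_u$ is Gaussian, Kolmogorov's tightness criterion applies, and $Z_u\Rightarrow B_\alpha$ in $C[0,L]$. Finally, $\theta\sigma(\ell)\to\sqrt2$, $\frac12\theta^2v(\ell x)\to x^{2\alpha}$ uniformly on $[0,L]$, and the mesh $\delta/\ell$ tends to zero. This proves the third row.

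Consequently the probability in the definition of $K_u(s)$ converges for all but countably many $z$. In each row $\gamma$ is independent of $(a,b)$. Dominated convergence, Fubini's theorem and \eqref{kappa} now give
\begin{equation}\label{Klimit}
\begin{split}
K_u(s)&\to\int_\R e^{-z}\,\pk{z+a+\gamma>0\ge z+b+\gamma}dz\\
&=\mathbb E\big(e^a-e^b\big)_+\,\mathbb E\,e^\gamma=\kappa\,p(F).
\end{split}
\end{equation}

\medskip\noindent\emph{Step 4: summation.}
The points $x=m(s-s_u)/u$, $s\in\cS$, form a grid of mesh $m\ell/u\sim A\ell/\sigma(u)\to0$ in the range $|x|\le mw/u\sim A\ln u$. By \eqref{quad} and \eqref{cond}, uniformly on $\cS$,
\[
\frac{\pk{E_s}}{\Psi(m)}=(1+o(1))\,K_u(s)\exp\Big(-(1+o(1))\frac{Bx^2}{2A}\Big).
\]
The factor $K_u(s)$ is bounded, and \eqref{Klimit} applies whenever $x$ stays bounded. Dominated convergence for the corresponding step functions of $x$ yields
\[
\frac{m\ell}u\sum_{s\in\cS}\frac{\pk{E_s}}{\Psi(m)}\to\kappa\,p(F)\int_\R e^{-Bx^2/(2A)}dx=\kappa\,p(F)\sqrt{\frac{2\pi A}B}.
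\]
Together with \eqref{last} and $m\ell/u\to0$, this proves the proposition. \qed

\subsection{Proofs of Theorems \ref{TH1}, \ref{THsup} and \ref{THinf}}
Recall that $\ell=\delta$ for $\varphi<\infty$ and $\ell\sim\Delta(u)$ for $\varphi=\infty$, and note that $A/B=\alpha/(c^2(1-\alpha)^3)$. Theorem \ref{TH1} is then Proposition \ref{p.min} with $F=\{0\}$. Theorem \ref{THinf} is the case $F=D:=[0,T]_\delta$.

By inclusion--exclusion,
\[
\frac{\psi^{\sup}_{T,\delta}(u)}{\pk{\Q(0)>u}}
=\sum_{\emptyset\ne F\subset D}(-1)^{|F|+1}\frac{\pk{\min_F\Q>u}}{\pk{\Q(0)>u}}
\to\sum_{\emptyset\ne F\subset D}(-1)^{|F|+1}p(F).
\]
The limit is $|D|=1+\lfloor T/\delta\rfloor$ if $\varphi=0$, and it is $1$ if $\varphi=\infty$. If $\varphi\in(0,\infty)$, it is $\cH_\eta(D)$, by the identity
\[
\max_{t\in D}x_t=\sum_{\emptyset\ne F\subset D}(-1)^{|F|+1}\min_{t\in F}x_t
\]
applied to $x_t=e^{W_\eta(t)}$. This proves Theorem \ref{THsup}. \qed

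\section*{Appendix}

\noindent\textbf{Proof of Lemma \ref{l.point}.}
Write $\mu(ut)=g_u(t)\,u/\sigma(u)$, where $g_u(t)=(1+ct)\sigma(u)/\sigma(ut)$. By \eqref{uct}, $g_u\to g$ in $C^2_{\rm loc}(0,\infty)$, where $g(t)=(1+ct)t^{-\alpha}$. The function $g$ has its only minimum at $t_*$, with $g(t_*)=A$ and $g''(t_*)=B$.

By \eqref{potter}, $g_u^2(t)\ge t^{1-\alpha}/\mC$ for $t\ge1$. With \eqref{uct} this shows that $1/g_u\to1/g$ uniformly on $(0,\infty)$. Hence $g_u$ attains its minimum at some $t_u\to t_*$, and $g_u(t_u)\to A$. Put $s_u=ut_u$. Since $(g_u^2)'(t_u)=0$ and $(g^2)''(t_*)=2AB$, Taylor's formula gives \eqref{quad}.

Furthermore,
\[
g_u^2(t)-g_u^2(t_u)\ge\mC^{-1}\min\big(|t-t_u|^2,\,|t-t_u|^{1-\alpha}\big),\qquad t>0 .
\]
Near $t_*$ this is Taylor's formula, and for large $t$ it follows from the lower bound on $g_u^2$. On the remaining bounded set the left side stays away from zero, by the uniform convergence of $1/g_u$.

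Since $e^{x^2/2}\Psi(x)$ decreases, $\Psi(\mu(s))\le\Psi(m)e^{-(\mu^2(s)-m^2)/2}$. Split the sum in \eqref{outside} at $|s-s_u|=u$. Its ratio to $\Psi(m)$ is at most
\[
\mC u\,e^{-(\ln u)^2/\mC}+\mC u\int_{1/2}^\infty e^{-m^2x^{1-\alpha}/\mC}dx .
\]
This tends to zero because $m=u^{1-\alpha+o(1)}$. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{l.cond}.}
Write $\mu=\mu(s)=\theta\sigma(s)$ and $\rho(y)=\cov(X(y),X(s))/v(s)$. By Gaussian regression we may take
\[
\theta Y^z(y)=\theta Y(y)+\rho(y)\big(\mu^2+z-\mu N\big).
\]
Let
\[
r(t)=\frac{v(|t|)+v(s)-v(s+t)}{2v(s)},\qquad d(t)=\tfrac12\theta^2\big(v(s+t)-v(s)\big)-c\theta t .
\]
For $0\le t\le3w$ we have $\rho(s+t)=1-r(t)$ and $\rho(t)=r(-t)$. Substitution gives both formulas of the lemma, with
\[
R(t)=d(t)+r(t)(\mu N-z).
\]

Let $|t|\le3w$. By the mean value theorem, $d(t)=\theta t\big(\frac12\theta(s)v'(y)-c\big)$ for some $y$ with $|y-s_u|\le4w$. The function $(s,y)\mapsto\frac12\theta(s)v'(y)$ equals $c$ at $(s_u,s_u)$, because $\mu'(s_u)=0$. By \eqref{uct}, its partial derivatives are $O(1/u)$ in the range considered, and so is $v'(y)/v(s)$. As $\theta\le\mC u/v(u)$ and $\mu\le\mC u/\sigma(u)$, we get
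\[
|d(t)|\le\mC\theta|t|\frac wu\le\mC\frac{|t|\ln u}{\sigma(u)},\qquad
\mu|r(t)|\le\frac{\theta^2v(|t|)}{2\mu}+\mC\frac{|t|}{\sigma(u)} .
\]
Since $\mu\ge m\to\infty$, it remains to check that $|t|\ln u/\sigma(u)=o(1+\theta^2v(|t|))$ uniformly. For $|t|\le\sigma(u)/\ln^2u$ the left side is at most $1/\ln u$. For larger $|t|$ it is at most $3\ln^2u$, while $\theta^2v(|t|)$ exceeds a positive power of $u$ by \eqref{scale}. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{l.max}.}
Let $n$ be the least integer with $2^n\delta\ge S$. For $t\in[0,S]_\delta$, the variable $X(t)$ is a sum of increments over dyadic subintervals of $[0,2^n\delta]$, at most one of each length $2^{n-j}\delta$, $0\le j\le n$. At level $j$ there are $2^j$ increments, each with standard deviation at most $\mC2^{-j\alpha/2}\sigma(S)$ by \eqref{potter}.

For $x\ge1$, the probability that at some level $j$ some increment exceeds $(j+1)x$ standard deviations in absolute value is at most $\sum_j2^{j+1}e^{-(j+1)^2x^2/2}\le\mC e^{-x^2/2}$. If none does, then $\max_{[0,S]_\delta}|X|\le\mC x\sigma(S)$. This proves the first bound.

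It follows that $\mathbb E\max_{[0,S]_\delta}|X|\le\mC\sigma(S)$. Apply this on the intervals $[2^{k-1}S,2^kS]$, $k\ge1$, and use \eqref{potter}. The expectation in the second bound is then at most $\sum_k\mC/\sigma(2^kS)\le\mC/\sigma(S)$. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{l.const}.}
Let $(\xi,\mT,h)$ be $(\eta,G_\delta,\delta)$ or $(B_\alpha,[0,\infty),1)$, and let $W=W_\xi$. All suprema below are over points of $\mT$. Almost surely $W(t)\to-\infty$ along $\mT$. For $\eta$ this follows from the second bound of Lemma \ref{l.max}. For $B_\alpha$ the analogous bound holds by the same summation, since $\mathbb E\sup_{[0,S]}|B_\alpha|=\mC S^\alpha$ by self-similarity.

Fix $k\in\mT$. Under the probability measure $e^{W(k)}d\mathbb P$, the Gaussian process $W(k+t)-W(k)$, $t\in\mT$, keeps its covariance, and its mean becomes
\[
2\cov\big(\xi(k+t)-\xi(k),\xi(k)\big)-\var\xi(k+t)+\var\xi(k)=-\var\xi(t).
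\]
So it has the law that $W$ has under $\mathbb P$. Therefore
\begin{equation}\label{shift}
\mathbb E\,\Phi\big(W(k+\cdot)\big)=\mathbb E\,\Phi(W)
\end{equation}
for every measurable functional $\Phi\ge0$ with $\Phi(\,\cdot+y)=e^y\Phi(\cdot)$ for all constants $y$. The invariance of $\cG_\eta$ is a special case.

Let $\kappa=\mathbb E\big(\sup_{[0,h)}e^W-\sup_{[h,\infty)}e^W\big)_+<\infty$, which is the relevant right side of \eqref{kappa}. Let $H_n=\mathbb E\sup_{[0,nh]}e^W$. By \eqref{shift}, $H_{n-1}=\mathbb E\sup_{[h,nh]}e^W$, so
\[
H_n-H_{n-1}=\mathbb E\Big(\sup_{[0,h)}e^W-\sup_{[h,nh]}e^W\Big)_+\to\kappa .
\]
Hence $H_n/(nh)\to\kappa/h$. By monotonicity in the length of the interval, the Pickands constant exists and equals $\kappa/h$.

Finally, let $M_n=\sup_{[nh,\infty)}e^W$. The nonnegative variables $M_n-M_{n+1}$, $n\ge0$, all have mean $\kappa$ by \eqref{shift}, and their sum is $M_0\ge1$. Thus $\kappa>0$. \qed

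\begin{thebibliography}{99}

\bibitem{HP} J. H\"usler and V. Piterbarg, ``Extremes of a certain class of Gaussian processes,'' \emph{Stochastic Process. Appl.}, vol. 83, pp. 257--271, 1999.

\bibitem{Dieker} A. B. Dieker, ``Extremes of Gaussian processes over an infinite horizon,'' \emph{Stochastic Process. Appl.}, vol. 115, pp. 207--248, 2005.

\bibitem{Piterbarg} V. I. Piterbarg, ``Large deviations of a storage process with fractional Brownian motion as input,'' \emph{Extremes}, vol. 4, pp. 147--164, 2001.

\bibitem{DK} K. D\c{e}bicki and K. M. Kosi\'nski, ``On the infimum attained by the reflected fractional Brownian motion,'' \emph{Extremes}, vol. 17, pp. 431--446, 2014.

\bibitem{DL} K. D\c{e}bicki and P. Liu, ``Extremes of stationary Gaussian storage models,'' \emph{Extremes}, vol. 19, pp. 273--302, 2016.

\bibitem{KP} I. A. Kozik and V. I. Piterbarg, ``High excursions of Gaussian nonstationary processes in discrete time,'' \emph{Fundam. Prikl. Mat.}, vol. 22, no. 2, pp. 159--169, 2018.

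\bibitem{DJ} K. D\c{e}bicki and G. Jasnovidov, ``Extremes of reflecting Gaussian processes on discrete grid,'' arXiv:2206.14712, 2022.

\bibitem{DHR} K. D\c{e}bicki, E. Hashorva, and T. Rolski, ``Exact asymptotics for Gaussian extremes: scalar methods and vector extensions,'' arXiv:2612.45775, 2026.

\bibitem{OB} G. L. O'Brien, ``Extreme values for stationary and Markov sequences,'' \emph{Ann. Probab.}, vol. 15, pp. 281--291, 1987.

\bibitem{Albin} J. M. P. Albin, ``On extremal theory for stationary processes,'' \emph{Ann. Probab.}, vol. 18, pp. 92--128, 1990.

\bibitem{AC} J. M. P. Albin and H. Choi, ``A new proof of an old result by Pickands,'' \emph{Electron. Commun. Probab.}, vol. 15, pp. 339--345, 2010.

\bibitem{Pickands} J. Pickands III, ``Upcrossing probabilities for stationary Gaussian processes,'' \emph{Trans. Amer. Math. Soc.}, vol. 145, pp. 51--73, 1969.

\bibitem{DY} A. B. Dieker and B. Yakir, ``On asymptotic constants in the theory of extremes for Gaussian processes,'' \emph{Bernoulli}, vol. 20, pp. 1600--1619, 2014.

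\bibitem{DH} K. D\c{e}bicki and E. Hashorva, ``On extremal index of max-stable stationary processes,'' \emph{Probab. Math. Statist.}, vol. 37, 2017. arXiv:1704.01563.

\bibitem{BGT} N. H. Bingham, C. M. Goldie, and J. L. Teugels, \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem{Rock} R. T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{Bill} P. Billingsley, \emph{Convergence of Probability Measures}, 2nd ed. Wiley, 1999.

\end{thebibliography}

\end{document}
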